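# Instance-Optimal Global Error Bounds for ICA Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract— **Many algorithms for Independent Component Analysis estimate the mixing matrix by the approximate joint diagonalization of noisy symmetric matrices. Colombo, Thunberg and Goncalves bounded the error of such an estimate, to first order, in terms of the noise level and an optimality gap. We replace their gap by one that vanishes at every stationary point whose residual is below an explicit and best possible threshold. This gives an empirical error bound with no neglected terms and no dimensional factors, in which the squared residual is subtracted from the squared noise level. At these stationary points we prove matching lower bounds for each individual data set: within a factor tending to one for small noise, no estimator has a better guarantee. Finally, for spherically distributed noise, we remove the need to know the noise level.**

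## I. INTRODUCTION

After whitening, Independent Component Analysis (ICA) can be reduced to the search for one orthogonal matrix that diagonalizes several cumulant matrices [Cardoso, 1999]. With noisy data one minimizes the sum $\mathcal L$ of the squared off-diagonal entries, for instance by Jacobi rotations [Cardoso and Souloumiac, 1996]. The problem is not convex, so the output $U_*$ raises two questions. Is it a global minimizer, and how far is it from the true mixing matrix?

The first order perturbation of the minimizer was computed in [Cardoso, 1994]. Theorem 1 of [Colombo et al., 2016], which is our starting point, combines this analysis with a spectral relaxation to bound the error of a sub-optimal solution by empirical quantities. That bound neglects second order terms and contains a factor at least cubic in the dimension, and its authors found it too loose for practical use. A related first order bound for joint triangularization is in [Colombo and Vlassis, 2016]. The non-asymptotic bounds of [Cai and Li, 2019] also cover block and non-orthogonal problems, but involve the unobserved matrices. See also [Auddy and Yuan, 2023] for orthogonally decomposable tensors and [He and Kressner, 2024] for the residual of a randomized algorithm. As in the classical argument of [Davis and Kahan, 1970], the residual-based bounds among these add the residual to the noise. They do not determine the error that the given data actually allow.

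On the side of global optimality, [Cifuentes et al., 2022] prove that the Lagrangian relaxation of a nearest point problem on a variety defined by quadrics is exact near regular points, and give a general estimate of the neighbourhood. For the nearest normal matrix, which is the case of two Hermitian matrices, optimality conditions in terms of a multiplier go back to [Gabriel, 1979] and [Ruhe, 1987]. We follow this Lagrangian approach.

This paper has three results. To describe them, let $\mathcal W$ bound the total norm of the noise and let $\hat\gamma$ be the smallest squared distance between the empirical joint eigenvalues.

- A stationary point with $\mathcal L(U_*)<\hat\gamma/2$ is a global minimizer. The constant $1/2$ is optimal for every joint spectrum. A second test only needs the residual to be small in spectral norm.
- The largest error of such a point that is compatible with the data is approximately $\sqrt{(\mathcal W^2-\mathcal L(U_*))/\hat\gamma}$ for small noise, and no estimator does better. Theorem 1 makes this precise by non-asymptotic upper and lower bounds, and also covers large $\mathcal W$. Its upper bounds do not need stationarity.
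- For spherically distributed noise, $\mathcal W$ can be replaced by a quantity computed from the data.

Section II fixes the model. Section III introduces the relaxation and the optimality gap. The main theorem is stated in Section IV and proved in Section V. Section VI treats unknown noise levels and Section VII gives examples.

## II. ICA and Simultaneous Diagonalisation

In the orthogonal ICA model one observes $U_0\xi$, where $U_0\in O(n)$, $n\ge2$, and the components of $\xi$ are independent. The matrix slices $M_r$ of the fourth order cumulant are then diagonalized by $U_0$ [Cardoso, 1999]. The available matrices are

$$\hat M_r=M_r+E_r,\qquad M_r=U_0\Lambda_rU_0^T,\qquad r=1,\dots,R, \tag{1}$$

with $\Lambda_r$ diagonal and $E_r$ symmetric. Except in Section VI, we assume that a number $\mathcal W$ with $\sum_r\|E_r\|^2\le\mathcal W^2$ is known. The hypothesis $\|E_r\|\le\sigma$ of [Colombo et al., 2016] allows $\mathcal W^2=R\sigma^2$. Here $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_2$ for the spectral norm and $|\cdot|$ for the Euclidean norm of a vector. The objective is

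$$\mathcal L(U)=\sum_{r=1}^R\|\mathrm{off}(U^T\hat M_rU)\|^2,\qquad U\in O(n), \tag{2}$$

where $\mathrm{off}$ sets the diagonal to zero.

Let $\mathbb S$ be the space of $R$-tuples of real symmetric $n\times n$ matrices, with inner product $\langle Y,Z\rangle=\sum_r\mathrm{Tr}(Y_rZ_r)$. Matrices act on tuples componentwise. For $Y\in\mathbb S$, a single index selects a matrix $Y_r$, and a double index selects the vector $Y_{ij}=([Y_1]_{ij},\dots,[Y_R]_{ij})\in\mathbf R^R$.

Let $\mathcal C\subset\mathbb S$ be the set of commuting tuples. Each $B\in\mathcal C$ has an orthogonal diagonalizer and joint eigenvalues $x_1,\dots,x_n\in\mathbf R^R$. We set $\gamma(B)=\min_{i\ne j}|x_i-x_j|^2$. If $B,B'\in\mathcal C$ have diagonalizers $U,U'$, then the entries of $U^T(B-B')U'$ give

$$\|B-B'\|^2=\sum_{i,k}Q_{ik}^2\,|x_i-x_k'|^2,\qquad Q=U^TU'. \tag{3}$$

The matrix $(Q_{ik}^2)$ is doubly stochastic, hence a convex combination of permutation matrices by Birkhoff's theorem. As in [Hoffman and Wielandt, 1953], after reordering the $x_k'$ we obtain

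$$\sum_i|x_i-x_i'|^2\le\|B-B'\|^2,\quad\text{and so}\quad \Big|\sqrt{\gamma(B)/2}-\sqrt{\gamma(B')/2}\Big|\le\|B-B'\|. \tag{4}$$

Among the tuples diagonalized by $U$, the closest to $\hat M$ is $B(U)=\hat M-U\,\mathrm{off}(U^T\hat MU)U^T$, and $\|\hat M-B(U)\|^2=\mathcal L(U)$. Therefore $U$ is a possible value of $U_0$ in (1) exactly when $\mathcal L(U)\le\mathcal W^2$. We call such a matrix *admissible*.

## III. Lagrangian Relaxation and Optimality Gap

Fix any $U_*\in O(n)$ and split $U_*^T\hat MU_*=D+F$ into its diagonal and off-diagonal parts. The empirical joint eigenvalues are $d_i=D_{ii}$. Put

$$h_{ij}=d_i-d_j,\qquad\hat\gamma_{ij}=|h_{ij}|^2,\qquad\hat\gamma_i=\min_{j\ne i}\hat\gamma_{ij},\qquad\hat\gamma=\min_i\hat\gamma_i,$$

and assume $\hat\gamma>0$. Write $F=T+N$, where $T$ and $N$ have zero diagonal, $T_{ij}$ is parallel to $h_{ij}$, and $N_{ij}$ is orthogonal to $h_{ij}$.

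Let $G_{ij}(\theta)$ be the rotation by $\theta$ in the coordinate plane $(i,j)$. Passing from $U_*$ to $U_*G_{ij}(\theta)$ preserves $d_i+d_j$ and replaces $h_{ij}$ by $h_{ij}\cos2\theta+2F_{ij}\sin2\theta$. Since $\mathcal L(U_*)=\|\hat M\|^2-\sum_i|d_i|^2$,

$$\mathcal L(U_*G_{ij}(\theta))-\mathcal L(U_*)=\tfrac12\big(\hat\gamma_{ij}-4|F_{ij}|^2\big)\sin^22\theta-(h_{ij}\cdot F_{ij})\sin4\theta. \tag{5}$$

These increments add for rotations on disjoint pairs of indices. Differentiating at $\theta=0$ shows that $U_*$ is stationary if and only if $T=0$.

### A. Lagrangian Relaxation

Minimizing $\mathcal L$ amounts to minimizing $\|F-Y\|^2$ subject to $D+Y\in\mathcal C$. For the commutation constraints we choose the $R\times R$ multipliers

$$\Omega_{ij}=\frac{N_{ij}h_{ij}^T-h_{ij}N_{ij}^T}{\hat\gamma_{ij}},\qquad i\ne j.$$

They define a quadratic form on $\mathbb S$,

$$\mathcal K(Y)=\sum_{i\ne j}\sum_{r,s}[\Omega_{ij}]_{rs}\,[Y_rY_s-Y_sY_r]_{ij}.$$

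With $\omega^2=\|\sum_rN_r^2\|_2$, set

$$\kappa_1=\max_{\|Y\|=1}\mathcal K(Y),\qquad\kappa_2=\frac{8\,\omega}{\sqrt{3\hat\gamma}},\qquad\kappa=\min(\kappa_1,\kappa_2). \tag{6}$$

Each of $\kappa_1,\kappa_2$ is obtained from the data by one symmetric eigenvalue computation.

The next lemma is an inequality between normal vectors and chords, of the kind that characterizes sets of positive reach [Federer, 1959]. We use the DDVV inequality, proved in [Ge and Tang, 2008] and [Lu, 2011]: for all $n$, $R$ and $Y\in\mathbb S$,

$$\sum_{r,s=1}^R\|Y_rY_s-Y_sY_r\|^2\le\|Y\|^4. \tag{7}$$

**Lemma 1.** *If $D+Y\in\mathcal C$, then $2\langle N,Y\rangle\le\kappa\|Y\|^2$. Moreover,*

$$0\le\kappa\le\sqrt{2\mathcal L(U_*)/\hat\gamma}. \tag{8}$$

*Proof.* The $(i,j)$ entry of the commutation relation between $D_r+Y_r$ and $D_s+Y_s$ reads

$$[Y_rY_s-Y_sY_r]_{ij}=[Y_{ij}h_{ij}^T-h_{ij}Y_{ij}^T]_{rs}.$$

Multiply by $[\Omega_{ij}]_{rs}$ and sum over $r,s$. As $N_{ij}\cdot h_{ij}=0$, the right side becomes $2N_{ij}\cdot Y_{ij}$. Summing over $i\neq j$ gives

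$$2\langle N,Y\rangle=\mathcal K(Y)\le\kappa_1\|Y\|^2.$$

The form $\mathcal K$ vanishes on diagonal tuples, so $\kappa_1\ge0$. Also $\|\Omega_{ij}\|^2=2|N_{ij}|^2/\hat\gamma_{ij}$. The Cauchy–Schwarz inequality and (7) thus give $\kappa_1^2\le2\|N\|^2/\hat\gamma$. This proves (8), because $\|N\|^2\le\mathcal L(U_*)$.

It remains to prove the inequality with $\kappa_2$. Let $q$ be a unit joint eigenvector of $D+Y$, with joint eigenvalue $x$. Put $z_i=q_i(x-d_i)\in\mathbf R^R$, so that the $r$th component of $z_i$ is $[Y_rq]_i$. Then

$$S(q):=\sum_rq^TN_rY_rq=\sum_{i,j}q_j\,N_{ij}\cdot z_i.$$

Let $d_a$ be a closest point to $x$ among the $d_i$. Since $N_{ia}\perp d_i-d_a$, we have $q_aN_{ia}\cdot z_i=q_iN_{ai}\cdot z_a$. So the terms with $j=a$ have the same sum as the terms with $i=a$, and

$$S(q)=\sum_{j\ne a}q_j\sum_iN_{ij}\cdot\tilde z_i,\qquad\tilde z_a=2z_a,\quad\tilde z_i=z_i\ \ (i\ne a).$$

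Let $u^2=\sum_{j\ne a}|z_j|^2$ and $w=|z_a|$. Let $q'$ be $q$ with its $a$th entry set to zero. For $j\neq a$ we have $|x-d_j|\ge\sqrt{\hat\gamma}/2$, hence $|q'|\le2u/\sqrt{\hat\gamma}$. By Cauchy–Schwarz and $\sum_r|N_rq'|^2\le\omega^2|q'|^2$,

$$S(q)\le\frac{2\omega}{\sqrt{3\hat\gamma}}\sqrt{3u^2(u^2+4w^2)}\le\frac{4\omega}{\sqrt{3\hat\gamma}}(u^2+w^2)=\frac{\kappa_2}2\sum_r|Y_rq|^2.$$

Summing over an orthonormal basis of joint eigenvectors gives $2\langle N,Y\rangle\le\kappa_2\|Y\|^2$. ∎

### B. Optimality Gap

When $\kappa<1$, we define the optimality gap

$$\delta=\frac{\|T\|^2}{1-\kappa}. \tag{9}$$

**Proposition 1.** *If $\kappa<1$, then for every $U\in O(n)$*

$$\mathcal L(U)\ge\mathcal L(U_*)-\delta+\Big(\sqrt{1-\kappa}\,\|B(U)-B(U_*)\|-\sqrt\delta\Big)^2. \tag{10}$$

*In particular $\mathcal L(U_*)-\min\mathcal L\le\delta$. A stationary point with $\kappa<1$ is the unique global minimizer, up to the order and signs of its columns. This applies to every stationary point with $\mathcal L(U_*)<\hat\gamma/2$.*

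*Proof.* Write $U_*^TB(U)U_*=D+Y$, so that $\|Y\|=\|B(U)-B(U_*)\|$. By Lemma 1,

$$\mathcal L(U)=\|F\|^2-2\langle T,Y\rangle-2\langle N,Y\rangle+\|Y\|^2\ge\mathcal L(U_*)-2\|T\|\|Y\|+(1-\kappa)\|Y\|^2.$$

This is (10). If $T=0$ and $\mathcal L(U)\le\mathcal L(U_*)$, then $Y=0$. So $U_*^TU$ diagonalizes $D$, and it is a signed permutation because the $d_i$ are distinct. The last claim follows from (8). ∎

The test always succeeds for moderate noise. Suppose that $18\mathcal W^2<\gamma(M)$ and that $U_*$ is admissible, as every global minimizer is. Then $\|B(U_*)-M\|\le2\mathcal W$, and (4) gives $\sqrt{\hat\gamma/2}>\mathcal W$. Hence $\mathcal L(U_*)<\hat\gamma/2$.

## IV. Error Bounds

We measure errors by the perturbation parameter of [Colombo et al., 2016], minimized over the order and signs of the sources:

$$\mathrm{dist}(U,U')=\min\{\|X\|:\ U=U'\Pi e^X,\ X=-X^T,\ \Pi\text{ a signed permutation}\}.$$

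This is the geodesic distance on $O(n)$ modulo signed permutations, so it obeys the triangle inequality. The smallest error bound for an estimate $U$ that follows from $\hat M$ and $\mathcal W$ is

$$\mathcal E(U)=\max\{\mathrm{dist}(U,U'):\ U'\text{ admissible}\}.$$

In particular, the ground truth has an exact diagonalizer $U_0$ such that $U_*=U_0e^{\alpha_*X_*}$, with $X_*=-X_*^T$, $\|X_*\|=1$ and $0\le\alpha_*\le\mathcal E(U_*)$.

Our bounds use two empirical functions,

$$\psi(t)=\frac1{\sqrt2}\arcsin\sqrt{\frac{2t}{\hat\gamma}},\qquad\Phi(t)=\max\Big\{\sum_ip_i:\ 0\le p_i\le1,\ \sum_i\hat\gamma_ip_i\le t\Big\}.$$

Note that $\psi(t)\sim\sqrt{t/\hat\gamma}$ as $t\to0$ and that $\Phi(t)\le t/\hat\gamma$. Halving a feasible $p$ shows that $\Phi(2t)\le2\Phi(t)$. In the same way, $\Phi(at)\le a\Phi(t)$ for all $a\ge1$.

**Theorem 1.** *Assume that an admissible matrix exists, as is the case under (1). Let $U_*\in O(n)$ satisfy $\hat\gamma>0$ and $\kappa<1$, for which $\mathcal L(U_*)<\hat\gamma/2$ suffices. Put*

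$$\Delta=\mathcal W^2-\mathcal L(U_*),\qquad\beta=\frac{\sqrt\delta+\sqrt{\Delta+\delta}}{\sqrt{1-\kappa}}.$$

*(a) We have $\Delta+\delta\ge0$ and $\mathcal E(U_*)\le\pi\sqrt{2\Phi(\beta^2)}$. If $2\beta^2<\hat\gamma$, then also*

$$\mathcal E(U_*)\le\psi(\beta^2). \tag{11}$$

*(b) If $U_*$ is stationary and $2\Delta<(1-\kappa)\hat\gamma$, then*

$$\psi(\Delta)\le\mathcal E(U_*)\le\psi\Big(\frac\Delta{1-\kappa}\Big). \tag{12}$$

*If $U_*$ is stationary and $\Delta$ is arbitrary, then*

$$\frac14\sqrt{\Phi(\Delta)}\le\mathcal E(U_*)\le\pi\sqrt{\frac{2\Phi(\Delta)}{1-\kappa}}. \tag{13}$$

*(c) If $U_*$ is stationary, then every $U\in O(n)$ has $\mathcal E(U)\ge\mathcal E(U_*)/2$. If moreover $4\Delta\le\hat\gamma$, then every $U\in O(n)$ has $\mathcal E(U)\ge\psi(\Delta)$.*

By (8), the two sides of (12) agree within a factor $1+O(\mathcal W/\sqrt{\hat\gamma})$ as $\mathcal W/\sqrt{\hat\gamma}\to0$, uniformly in $n$, $R$ and the data. By (c), changing the estimator cannot gain more than this factor. The two sides of (13) differ by a factor less than $18/\sqrt{1-\kappa}$, even when $\mathcal W$ is so large that some sources cannot be resolved. The lower bounds refer to the constraint on the total noise norm. Further information on the individual $E_r$ could allow smaller errors.

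For comparison, Theorem 1 of [Colombo et al., 2016] states that, up to second order terms,

$$\alpha_*\le\frac{\sigma\hat g}{\hat\Gamma}\left(\hat g+2+\sqrt{\hat g^2+4\hat g+1+\frac{\delta_{\rm opt}}{2\sigma^2\hat g}}\right). \tag{14}$$

Here $\delta_{\rm opt}$ is the gap of the spectral relaxation, $\hat\Gamma^2=\sum_{i<j}\hat\gamma_{ij}$ as in their proof, and $\hat g=\hat\Gamma^2/\hat\gamma$. In (14), $\sigma$ has to be read as the total noise $\mathcal W$ (see Example 2). With $\nu=n(n-1)/2$ we have $\hat g\ge\nu$, so the right side is at least $2\nu^{3/2}\mathcal W/\sqrt{\hat\gamma}$. The leading term of (12) is smaller by a factor of at least $2\nu^{3/2}\mathcal W/\sqrt\Delta$.

### Proof sketch

The proof has four steps.

(i) *Distance between the fitted tuples*: Proposition 1 places $B(U)$ within $\beta$ of $B(U_*)$ for every admissible $U$.

(ii) *Mixing coefficients*: this bounds a weighted sum of numbers $p_i$ that measure how much each column of $U_*$ mixes the columns of $U$.

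(iii) *Distance between the diagonalizers*: the $p_i$ control the geodesic distance, with no loss for a single plane rotation.

(iv) *Lower bounds*: plane rotations of a stationary point give admissible matrices at the required distances.

## V. Proof of Theorem 1

### A. Distance Between the Fitted Tuples

Let $U$ be admissible. Inserting $\mathcal L(U)\le\mathcal W^2$ into (10) gives $\Delta+\delta\ge0$ and

$$\|B(U)-B(U_*)\|\le\beta. \tag{15}$$

If $U_*$ is stationary, then $\delta=0$, $\Delta\ge0$ and $\beta^2=\Delta/(1-\kappa)$. The upper bounds in (b) therefore follow from (a).

The proof of (a) uses only (15). By the triangle inequality, (15) also holds with $\mathcal W+\sqrt{\mathcal L(U_*)}$ in place of $\beta$. So the bounds on $\mathcal E(U_*)$ in (a) remain available in this classical additive form when $\kappa\ge1$.

### B. Mixing Coefficients

Put $Q=U_*^TU$ and

$$P_{ij}=\sum_kQ_{ik}^2Q_{jk}^2,\qquad p_i=\sum_{j\ne i}P_{ij}=1-\sum_kQ_{ik}^4\in[0,1].$$

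For each $k$, the numbers $Q_{ik}^2$ form a probability vector in $i$. A mean squared distance is at least the variance, so for every $x\in\mathbf R^R$

$$\sum_iQ_{ik}^2|d_i-x|^2\ge\frac12\sum_{i,j}Q_{ik}^2Q_{jk}^2\,\hat\gamma_{ij}.$$

Take for $x$ the $k$th joint eigenvalue of $B(U)$ and sum over $k$. By (3) and (15),

$$\sum_i\hat\gamma_ip_i\le\sum_{i\neq j}\hat\gamma_{ij}P_{ij}\le2\beta^2. \tag{16}$$

### C. Distance Between the Diagonalizers

If $X$ is skew-symmetric with nonzero eigenvalues $\pm\mathrm i\phi_l$, where $\phi_l>0$, then

$$\|X\|^2=2\sum_l\phi_l^2,\qquad n-\mathrm{Tr}\,e^{X}=2\sum_l(1-\cos\phi_l). \tag{17}$$

Every matrix in $SO(n)$ is such an exponential with all $\phi_l\le\pi$.

*The general bound.* Write $(Q_{ik}^2)$ as a convex combination of permutation matrices and take the inner product with $(Q_{ik}^2)$. This shows that some permutation $\tau$ satisfies $\sum_iQ_{i\tau(i)}^2\ge\sum_{i,k}Q_{ik}^4$. As $|Q_{ik}|\ge Q_{ik}^2$, there is a signed permutation $\Pi$ with

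$$n-\mathrm{Tr}(Q\Pi)\le\sum_ip_i.$$

If $\det(Q\Pi)=-1$, then $Q\Pi$ has the eigenvalue $-1$, so the left side is at least $2$. Changing the sign of one column increases it by at most $2$. In either case we obtain $Q\Pi\in SO(n)$ with $n-\mathrm{Tr}(Q\Pi)\le2\sum_ip_i$.

Since $\phi^2\le\frac{\pi^2}2(1-\cos\phi)$ on $[0,\pi]$, (16) and (17) give

$$\mathrm{dist}(U_*,U)^2\le\pi^2\sum_ip_i\le\pi^2\Phi(2\beta^2)\le2\pi^2\Phi(\beta^2).$$

*The bound (11).* This step is a joint analogue of the $\sin2\theta$ theorem of [Davis and Kahan, 1970]. If $\beta=0$, the general bound suffices. Otherwise define $\theta\in(0,\pi/4)$ by $\sin^22\theta=2\beta^2/\hat\gamma$. By (16), $\sum_ip_i\le\sin^22\theta$. Since $P_{ij}\le p_j$ for $i\ne j$, we have $p_i\le\sum_{j\ne i}p_j$. Hence

$$p_i\le\tfrac12\sin^22\theta<\tfrac12.$$

Define $\theta_i\in[0,\pi/2]$ by $\cos\theta_i=\max_k|Q_{ik}|$. The sum $\sum_kQ_{ik}^4$ is at most $\cos^2\theta_i$, and also at most $\cos^4\theta_i+\sin^4\theta_i$. Therefore

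$$\sin^2\theta_i\le p_i,\qquad\sin^22\theta_i\le2p_i.$$

The first inequality gives $\theta_i<\pi/4$, and the second then gives $\theta_i\le\theta$. The largest entry of each row of $Q$ has square greater than $1/2$, so these entries lie in different columns. Thus some signed permutation $\Pi$ gives $[Q\Pi]_{ii}=\cos\theta_i$ for all $i$.

The function $(1-\cos t)/\sin^22t=1/(4\cos^2t\,(1+\cos t))$ increases on $(0,\pi/4)$. It follows that

$$n-\mathrm{Tr}(Q\Pi)\le\frac{1-\cos\theta}{\sin^22\theta}\sum_i2p_i\le2(1-\cos\theta)<2.$$

So $-1$ is not an eigenvalue of $Q\Pi$, and $Q\Pi=e^X$ with angles $\phi_l<\pi$ that satisfy $\sum_l(1-\cos\phi_l)\le1-\cos\theta$. In particular $\phi_l\le\theta$. As $t^2/(1-\cos t)$ increases on $(0,\pi)$, we get $\sum_l\phi_l^2\le\theta^2$. Hence

$$\mathrm{dist}(U_*,U)\le\sqrt2\,\theta=\psi(\beta^2).$$

This proves (a).

### D. Lower Bounds

Let $U_*$ be stationary. Let $G$ be a product of rotations on disjoint pairs $(i_l,j_l)$, with angles $|\theta_l|\le\pi/4$. By (5), $U_*G$ is admissible whenever

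$$\frac12\sum_l\hat\gamma_{i_lj_l}\sin^22\theta_l\le\Delta. \tag{18}$$

For any signed permutation $\Pi$, the diagonal entries of $G\Pi$ in rows $i_l$ and $j_l$ are at most $\cos\theta_l$. Suppose that $G\Pi=e^X$ with $X$ skew-symmetric. Then $e^X$ turns a coordinate vector by at least $|\theta_l|$, so $\|X\|\ge\sqrt2\|X\|_2\ge\sqrt2|\theta_l|$. Also, by (17),

$$\|X\|^2\ge2(n-\mathrm{Tr}\,e^X)\ge4\sum_l(1-\cos\theta_l)\ge\frac12\sum_l\sin^22\theta_l.$$

We conclude that

$$\mathrm{dist}(U_*,U_*G)\ge\sqrt2\max_l|\theta_l|,\qquad\mathrm{dist}(U_*,U_*G)^2\ge\frac12\sum_l\sin^22\theta_l. \tag{19}$$

These two inequalities hold with any orthogonal matrix in place of $U_*$.

*Proof of (12).* Choose a pair with $\hat\gamma_{ij}=\hat\gamma$, and $\theta\in[0,\pi/4]$ with $\sin^22\theta=2\Delta/\hat\gamma$. By (18), both matrices $U_\pm=U_*G_{ij}(\pm\theta)$ are admissible. By (19), $\mathcal E(U_*)\ge\sqrt2\theta=\psi(\Delta)$.

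*Proof of (c).* If $4\Delta\le\hat\gamma$, the same construction has $2\theta\le\pi/4$, so (19) gives $\mathrm{dist}(U_-,U_+)\ge2\psi(\Delta)$. Every $U$ is then at distance at least $\psi(\Delta)$ from one of $U_\pm$. In general, $U_*$ is admissible and some admissible matrix lies at distance $\mathcal E(U_*)$ from it. The triangle inequality gives $\mathcal E(U)\ge\mathcal E(U_*)/2$.

*Proof of (13).* Order the indices so that $\hat\gamma_1\le\dots\le\hat\gamma_n$, and fix a nearest neighbour of each $d_i$ among the other $d_j$. For each $l\geq1$ with $4l-3\le n$ we construct a pair $(i_l,j_l)$, disjoint from the previous ones, such that

$$\hat\gamma_{i_lj_l}\le4\hat\gamma_{4l-3}.$$

At step $l$, exactly $2l-2$ indices have been used. So at least $2l-1$ of the indices $1,\dots,4l-3$ are unused. If one of them has an unused nearest neighbour, pair it with that neighbour. Otherwise two of them have the same nearest neighbour. Their distance is then at most $2\sqrt{\hat\gamma_{4l-3}}$, and we pair these two.

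Let $p$ attain $\Phi(\Delta/2)$. By rearrangement we may take $p_1\ge\dots\ge p_n$. Choose $\sin^22\theta_l=p_{4l-3}$. The left side of (18) is at most $2\sum_i\hat\gamma_ip_i\le\Delta$, so $U_*G$ is admissible. By (19),

$$\mathcal E(U_*)^2\ge\frac12\sum_lp_{4l-3}\ge\frac18\Phi(\Delta/2)\ge\frac1{16}\Phi(\Delta).$$

This completes the proof of Theorem 1. ∎

The lower bounds are not caused by ground truths with repeated joint eigenvalues. If $\Delta>0$, an arbitrarily small reduction of the angles makes (18) strict. This leaves room to perturb the joint eigenvalues of $B(U_*G)$ so that they are distinct.

## VI. Extension to an Unknown Noise Level

Both (14) and Theorem 1 need a bound on the noise. We now assume instead that $M\in\mathcal C$ is fixed and that $E$ is almost surely nonzero, with a law invariant under all orthogonal transformations of $\mathbb S$. Independent matrices from the Gaussian orthogonal ensemble, with a common unknown variance, are an example. Sampling errors of cumulants need not have this symmetry.

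Recall that $\nu=n(n-1)/2$. Put $m=\dim\mathbb S=R(n+\nu)$ and $k=n^2+nR$. We assume $k<m-1$, which holds for instance when $n\ge4$ and $R\ge3$. Given $\eta\in(0,1/2)$, choose $c,\epsilon>0$ such that

$$(1+20/\epsilon)^k\,(c+\epsilon)^{m-1}\le\eta. \tag{20}$$

A small enough $c=\epsilon$ always works, and (20) forces $c+\epsilon<1$. For fixed $\eta$ one can take $c\to1$ as $\min(n,R)\to\infty$, since then $k/m\to0$.

Let $b$ be the $(1-\eta)$-quantile of the law $\mathrm{Beta}(\nu/2,(R-1)\nu/2)$. This law has mean $1/R$ and variance at most $2/(\nu R^2)$, so Chebyshev's inequality gives $b\le(1+\sqrt{2/(\nu\eta)})/R$.

**Theorem 2.** *For every ground truth, with probability at least $1-2\eta$, the following statements hold simultaneously for all $U_*\in O(n)$.*

*(a) $U_0$ is admissible for $\mathcal W_1=\sqrt{\mathcal L(U_*)}/c$.*

*(b) If $\sqrt{\hat\gamma/2}>2\mathcal W_1$ and $\kappa_0:=\mathcal W_1/(\sqrt{\hat\gamma/2}-2\mathcal W_1)<1-b$, then $U_0$ is admissible for*

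$$\mathcal W_2^2=\mathcal L(U_*)+\frac{b}{1-\kappa_0-b}\,\mathcal L(U_*).$$

*Hence the upper bounds of Theorem 1 apply to $\mathrm{dist}(U_*,U_0)$ with these empirical values of $\mathcal W$.*

At a stationary point, for small $\kappa_0$ and large $n$, the resulting bound is about $\sqrt{\mathcal L(U_*)/((R-1)\hat\gamma)}$. The additive form $(\mathcal W+\sqrt{\mathcal L(U_*)})/\sqrt{\hat\gamma}$ is at least $2\sqrt{R-1}$ times this quantity, even if the noise norm is known exactly.

*Proof.* By a change of basis we may take $U_0=I$ and $M=\Lambda$.

*A covering bound.* We first cover $\mathcal C_2=\{B\in\mathcal C:\|B-\Lambda\|\le2\}$ by balls of radius $\epsilon$, in a number that does not depend on $\Lambda$. By (4), each $B\in\mathcal C_2$ can be written as $Q(\Lambda+Z)Q^T$, with $Q\in O(n)$ and a diagonal tuple $Z$ such that $\|Z\|\le2$. The tuple

$$H=(B-\Lambda)Q=QZ+Q\Lambda-\Lambda Q$$

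has norm at most $2$, so $\|Q\Lambda-\Lambda Q\|\le4$. On the $k$-dimensional space of pairs formed by a real $n\times n$ matrix and a diagonal tuple, define the norm

$$\|(Q,Z)\|_\Lambda=\|Z\|+\|Q\Lambda-\Lambda Q\|+4\|Q\|_2.$$

The pairs that represent $\mathcal C_2$ lie in the ball of radius $10$. For two of them, the identity $B-B'=HQ^T-H'Q'^T$ gives

$$\|B-B'\|\le\|H-H'\|+2\|Q-Q'\|_2\le\|(Q-Q',Z-Z')\|_\Lambda.$$

By comparison of volumes, a maximal $\epsilon$-separated set of these pairs has at most $(1+20/\epsilon)^k$ elements. Its image is an $\epsilon$-net of $\mathcal C_2$.

*Proof of (a).* Condition on $\|E\|$ and rescale both $\Lambda$ and $E$, so that $E$ is uniform on the unit sphere. If $\min\mathcal L\le c^2$, then some $B\in\mathcal C$ has $\|\Lambda+E-B\|\le c$, and this $B$ lies in $\mathcal C_2$. So $\Lambda+E$ is within $\rho=c+\epsilon$ of a point of the net.

A ball of radius $\rho<1$ meets the unit sphere in a cap of angular radius at most $\arcsin\rho$. The measure of such a cap is at most

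$$\int_0^{\arcsin\rho}\sin^{m-2}t\,dt\Big/\int_0^\pi\sin^{m-2}t\,dt\le\rho^{m-1},$$

as the substitution $\sin t=\rho\sin t'$ shows. By (20) and a union bound, with probability at least $1-\eta$,

$$\mathcal L(U_0)\le\|E\|^2\le c^{-2}\min\mathcal L. \tag{21}$$

This implies (a).

*Proof of (b).* We use an exact pivot of the type introduced for nonlinear regression in [Halperin, 1963] and [Hartley, 1964]. Apply the construction of Section III at $U_0$, and write $F^0=T^0+N^0$ for the residual. Condition on the diagonal part of $E$. The empirical joint eigenvalues at $U_0$ are then fixed and almost surely distinct. The residual $F^0=\mathrm{off}(E)$ is spherically distributed in a space of dimension $R\nu$, and $T^0$ is its projection on a fixed subspace of dimension $\nu$. So $\|T^0\|^2/\mathcal L(U_0)$ has the Beta law above. With probability $1-\eta$,

$$\|T^0\|^2\le b\,\mathcal L(U_0). \tag{22}$$

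Assume (21) and (22). Then $\|B(U_0)-B(U_*)\|\le2\mathcal W_1$. By (4) and (8), the value of $\kappa$ at $U_0$ is at most $\kappa_0$. Proposition 1, applied at $U_0$, now gives

$$\mathcal L(U_0)-\mathcal L(U_*)\le\frac{b\,\mathcal L(U_0)}{1-\kappa_0}.$$

Rearranging gives $\mathcal L(U_0)\le\mathcal W_2^2$. ∎

## VII. Examples

*Example 1: the threshold is sharp for every spectrum.* Let $R\ge2$ and let $D$ be any diagonal tuple with $\hat\gamma=\hat\gamma_{12}>0$. Take $\hat M=D+F$, where the only nonzero entries of $F$ are $F_{12}=F_{21}\perp h_{12}$, of length $\rho\sqrt{\hat\gamma}/2$. The identity is stationary and $\mathcal L(I)=\rho^2\hat\gamma/2$. By (5),

$$\mathcal L(G_{12}(\theta))-\mathcal L(I)=\tfrac12(1-\rho^2)\,\hat\gamma\sin^22\theta.$$

For $\rho>1$ the identity is not even a local minimizer. For $\rho=1$ all these rotations are admissible already when $\Delta=0$. Since $\kappa\le\rho$, neither threshold in Proposition 1 and Theorem 1 can be raised.

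*Example 2: equality in the error bound.* Let $n=2$, $U_*=I$ and $\hat M_r=\mathrm{diag}(1,-1)$ for all $r$. For $0<\theta<\pi/4$, take the ground truth $M=B(G_{12}(\theta))$. Every noise matrix has norm $\sigma=\sqrt2\sin2\theta$, and the error is $\sqrt2\theta\sim\sigma/2$. Here $\hat\gamma=4R$, $\kappa=\delta=0$ and $\mathcal W^2=R\sigma^2$, so (11) is an equality.

If $\sigma$ is taken to be the norm of a single noise matrix, the right side of (14) equals $(3+\sqrt6)\sigma/(2\sqrt R)$. For $R\ge30$ this is below the true error already at first order. This is why we read $\sigma$ as $\mathcal W$ in (14).

*Example 3: a large residual.* Let $\hat M_1=\mathrm{diag}(1,\dots,n)$, and let $\hat M_2$ have entries $1/20$ next to the diagonal and zeros elsewhere. The identity is stationary, with $\hat\gamma=1$ and $\omega\le1/10$. Thus $\kappa<1/2$, and the identity is a global minimizer for every $n$, although $\mathcal L(I)=(n-1)/200$ is unbounded. For $0\le\Delta<1/4$, Theorem 1 gives

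$$\psi(\Delta)\le\mathcal E(I)\le\psi(2\Delta),$$

independently of $n$. The additive quantity $(\mathcal W+\sqrt{\mathcal L(I)})/\sqrt{\hat\gamma}$ is of order $\sqrt n$. The spectral relaxation of [Colombo et al., 2016] has value zero whenever $R\le n$, so here its gap is the whole of $\mathcal L(I)$.

## VIII. Conclusions

For orthogonal joint diagonalization, one computable number $\kappa$ controls both global optimality and the estimation error. A stationary point with $\kappa<1$ is globally optimal. Its worst-case error is governed by the part of the noise bound that the residual leaves unexplained, and Theorem 1 bounds this error from both sides for each data set. Under spherical noise, the upper bounds can be used without knowing the noise level. We have not treated non-orthogonal mixing matrices, and we do not determine the exact worst-case error under separate bounds on the individual noise matrices.
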